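# Secure Databases: A Lower Bound of 3(k − 1)/(r + ½) Sum Queries When No Value Is Known

Claude

*Autonomous unpublished manuscript*

A database answers requests for the sum of k entries, subject to the rule that two requests share at most r entries. For 2 ≤ r < k, we prove that a user who knows no entry needs at least 3(k − 1)/(r + ½) requests to compute one. The earlier lower bounds were about k/r and 2k/r. For r ≤ √k and databases with at least k² entries, the new bound is optimal within a factor 1 + O(1/r). For r = 2 and even k ≥ 4 we find the exact answer. We also prove that such a user cannot succeed at all on fewer than 1 + k(k − 1)/r entries, and we give corresponding bounds for users who know some entries.

Key Words and Phrases: statistical database, compromise, overlap control, sum query, lower bound

## 1. INTRODUCTION

An organization that holds confidential records is often asked to publish totals. One total over many people says little about any of them, but several totals may be combined so that every record but one cancels. A natural defense is to refuse any query that has too many records in common with an earlier one. The strength of this defense is measured by the number of queries needed to defeat it.

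Dobkin, Jones, and Lipton [4] denoted this number by S(n, k, r, l). Here the database has n entries, each query sums k of them, two queries share at most r, and the user knows l entries in advance. Their main theorem is

$$S(n,k,r,l)\ \ge\ 1+\frac{k-l-1}{r}.$$

They deduced that, for small l, a database with fewer than about k²/2r entries cannot be compromised. They also gave attacks using about 2k/r queries and k²/r entries. Reiss [8] raised the lower bound to (2k − l − 1)/r, which is the best earlier bound known to us.¹ The surveys [1, 2] compare overlap control with other defenses.

These results suggest that 2k/r is the answer. However, the general attacks in [4] take advantage of an overlap r ≥ 2 only when the user already knows something. The following example shows an attack that needs no such knowledge.

*Example.* A firm with seven employees releases the total salary of any four, provided no two released groups share more than two people. The five answers in Table I obey this rule.

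**Table I**

| Query | Employees | Total (thousands) |
|---|---|---|
| Q₁ | 1, 2, 3, 7 | 215 |
| Q₂ | 4, 5, 6, 7 | 224 |
| Q₃ | 1, 2, 4, 5 | 199 |
| Q₄ | 2, 3, 5, 6 | 195 |
| Q₅ | 1, 3, 4, 6 | 204 |

The combination (2Q₁ + 2Q₂ − Q₃ − Q₄ − Q₅)/4 shows that employee 7 earns 70 thousand.

The coefficients in this attack have different magnitudes. We show that this is forced in any short attack without prior knowledge, and that it costs many additional queries. Our results are as follows.

(1) For 2 ≤ r < k and every n, S(n, k, r, 0) ≥ 3(k − 1)/(r + ½). For 3 ≤ r ≤ √k and n ≥ k², S(n, k, r, 0) ≤ 3⌈k/(r − 1)⌉ + 1. Hence the constant 3 cannot be increased.

(2) For even k ≥ 4, S(n, k, 2, 0) equals ⌈5k/4⌉ if n ≥ 1 + k(k − 1)/2, and is infinite otherwise.

(3) For 1 ≤ l ≤ k − 2 and n ≥ k², S(n, k, r, l) = (2 + o(1))k/r as k/r → ∞.

(4) For r < k and 0 ≤ l ≤ k − 2, compromise requires n ≥ l + 1 + k(k − l − 1)/r. When l and r are small compared with k, this is about twice the bound of [4].

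¹ The bound of [8] is quoted from memory, as its text was not available to us. Our elementary Theorem 3, in particular, may overlap with further results there.

## 2. BASIC CONCEPTS

We use the model of [4]. Throughout, 1 ≤ r < k and 0 ≤ l ≤ k − 2.

*Definition.* A *database* assigns a number to each of the positions 1, …, n. The numbers in positions 1, …, l are known. A *query* is a set of k positions, and its answer is the sum of the numbers in them. A family of queries is *allowed* if any two share at most r positions.

*Definition.* Queries $Q_1,\dots,Q_t$ *compromise* the database if there are a *target* $z>l$ and real *weights* $\alpha_1,\dots,\alpha_t$ such that the function $\beta(x)=\sum_{i:\,x\in Q_i}\alpha_i$ satisfies

$$\beta(z)\ne0,\qquad \beta(x)=0\quad\text{for all }x\notin\{1,\dots,l,z\}. \tag{1}$$

Positions outside $\{1,\dots,l,z\}$ are called *ordinary*. The least size of an allowed compromising family is S(n, k, r, l), which is ∞ if there is no such family.

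This is the criterion used in the proof of Theorem 1 of [4]. If it fails for z, then some integer vector vanishes at the known positions, sums to zero on each query, and is nonzero at z. Adding that vector to the database changes the entry at z and changes no answer. So (1) describes exactly when an entry of a real database is determined. The same is true for a database of natural numbers whose entries are all sufficiently large in terms of n. Since (1) does not involve the answers, choosing queries adaptively gives no advantage.

The equations in (1) have rational coefficients, and queries of weight zero can be discarded. In lower bound proofs we therefore assume that *the weights are nonzero integers with greatest common divisor 1, and* $\beta(z)>0$. A query is *positive* or *negative* according to its weight. Both signs occur, because every query contains an ordinary position.

We will need two simple tools.

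**LEMMA 1.** *Let $Q_1,\dots,Q_t$ be allowed and let $f(1),\dots,f(t)\ge0$. Suppose that at least $N$ positions $x\in Q_i$ satisfy $\sum_{j\ne i:\,x\in Q_j}f(j)\ge1$. Then $\sum_{j\ne i}f(j)\ge N/r$.*

PROOF. Summing over $x\in Q_i$ gives $N\le\sum_{j\ne i}f(j)|Q_i\cap Q_j|\le r\sum_{j\ne i}f(j)$. □

The second tool is the standard balanced edge coloring lemma (see [3, 7]).

**LEMMA 2.** *For any $s\ge1$, the edges of a bipartite multigraph can be divided into $s$ classes whose sizes differ by at most one, so that a vertex of degree $d$ meets at most $\lceil d/s\rceil$ edges of each class.*

PROOF. Split each vertex of degree $d$ into $\lceil d/s\rceil$ vertices of degree at most $s$. By König's edge coloring theorem, a bipartite multigraph of maximum degree at most $s$ is a disjoint union of $s$ matchings. If two of the matchings differ in size by two or more, their union has a path component with one more edge from the larger. Exchanging the two matchings along that path reduces the sum of the squares of the sizes. Repeat until the sizes are balanced. □

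## 3. APPLICATIONS TO A PARTICULAR MODEL: NO KNOWN VALUES

In this section l = 0. For r = 1 the bounds of [4, 8] meet at 2k − 1, so we take r ≥ 2. Our main result is the following lower bound.

**THEOREM 1.** *Let $2\le r<k$ and $u=\lceil(2r+2)/3\rceil$. For every $n$,*

$$S(n,k,r,0)\ \ge\ \frac{3k-2}{r}-\frac{k-r-1}{ru}\ \ge\ \frac{3(k-1)}{r+\frac12}.$$

PROOF. Take an allowed compromising family of $t$ queries, with weights normalized as in Section 2. Put $K=(k-1)/r\ge1$. The first inequality says that

$$t\ \ge\ 3K+\frac1r-\frac{K-1}{u}. \tag{2}$$

*Step 1: Many weights are not divisible by a given modulus.* Let $g(w)$ be the number of indices $j$ with $w\nmid\alpha_j$, so that $g(1)=0$. We show by induction on $w$ that

$$g(w)\ \ge\ 2K-\frac{2(K-1)}{w}\qquad\text{for every integer }w\ge2. \tag{3}$$

Since the weights have greatest common divisor 1, there is an $i$ with $w\nmid\alpha_i$. Suppose first that no index $i'\ne i$ has $\alpha_{i'}\equiv-\alpha_i\pmod w$. Then each ordinary position of $Q_i$ lies in at least two other queries whose weights are not divisible by $w$. There are at least $k-1$ such positions. Lemma 1, with $f(j)=\frac12$ when $w\nmid\alpha_j$ and $f(j)=0$ otherwise, gives $g(w)\ge2K$, and (3) holds.

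Now suppose that such an index $i'$ exists. Put $v=\gcd(\alpha_i,w)$ and $e=w/v\ge2$. Let $J$ be the set of indices whose weights are divisible by $v$ but not by $w$, so $|J|=g(w)-g(v)$. For each $j\in J$ there is a unique $c_j\in\{1,\dots,e-1\}$ with $\alpha_j\equiv c_j\alpha_i\pmod w$. In particular $c_i=1$ and $c_{i'}=e-1$. Define $f$ and $f'$ by

| | $v\nmid\alpha_j$ | $j\in J$ | $w$ divides $\alpha_j$ |
|---|---|---|---|
| $f(j)$ | $1/2$ | $c_j/(e-1)$ | $0$ |
| $f'(j)$ | $1/2$ | $(e-c_j)/(e-1)$ | $0$ |

Let $x$ be an ordinary position of $Q_i$. If some query containing $x$ has weight not divisible by $v$, then at least two do, since $\beta(x)=0$. Neither of them is $Q_i$, and together they contribute 1 to the sum in Lemma 1. Otherwise, reducing $\beta(x)=0$ modulo $w$ shows that $\sum_{j\in J:\,x\in Q_j}c_j$ is a positive multiple of $e$. The terms other than $c_i$ then total at least $e-1$. In both cases $x$ satisfies the hypothesis of Lemma 1 for $Q_i$ and $f$.

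The same argument applies to $Q_{i'}$ and $f'$, with $e-c_j$ in place of $c_j$, because $e-c_{i'}=1$. Adding the two conclusions of Lemma 1 gives

$$2K\ \le\ \sum_{j\ne i}f(j)+\sum_{j\ne i'}f'(j)\ =\ g(v)+\frac{e\,(g(w)-g(v))-2}{e-1}.$$

This rearranges to

$$e\,(2K-g(w))\ \le\ 2K-g(v)-2.$$

The right side is at most $2(K-1)/v$. For $v=1$ this is an equality, and for $2\le v<w$ it follows from the induction hypothesis. Dividing by $e$ proves (3).

*Step 2: The weights are large in total.* Let $\sigma=\sum_i\alpha_i$. Summing $\beta$ over all positions gives $\beta(z)=k\sigma$, so the integer $\sigma$ is at least 1. The positive weights total at least $\beta(z)=k\sigma$. The absolute values of the negative weights therefore total at least $(k-1)\sigma$. Hence

$$\sum_i|\alpha_i|\ \ge\ 2k-1\ =\ 2rK+1. \tag{4}$$

*Step 3: Counting the queries.* Let $w=\max_i|\alpha_i|$. Call a query *heavy* if its weight is $\pm w$, and *light* otherwise. There are exactly $g(w)$ light queries. We distinguish three cases.

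(i) $w=1$. By (4), $t\ge2k-1\ge(3k-2)/r$, which implies (2).

(ii) $2\le w<u$. Then $3w\le2r+1$ and $w\le r$. By (3), $g(w)\ge K$. A light weight has absolute value at most $w-1$, so (4) gives

$$wt\ \ge\ \sum_i|\alpha_i|+g(w)\ \ge\ (2r+1)K+1\ \ge\ 3wK+1.$$

Thus $t\ge3K+1/r$, which implies (2).

(iii) $w\ge u$. Note that $u\ge2$. Let $h_+$ and $g_+$ count the heavy and the light positive queries. Let $h_-$ and $g_-$ count the heavy and the light negative queries.

Since $\beta\ge0$ everywhere, each of the $k$ positions of a negative query $Q_i$ lies in positive queries of total weight at least $|\alpha_i|$. Likewise, each ordinary position of a positive query $Q_i$ lies in negative queries of total absolute weight at least $\alpha_i$. Lemma 1, with $f=1$ on the queries of the opposite sign and $f=0$ elsewhere, gives

$$h_++g_+\ge k/r,\qquad h_-+g_-\ge K. \tag{5}$$

If $Q_i$ is heavy, the queries of the opposite sign at such a position must include a heavy one or two light ones. Lowering $f$ to $\frac12$ on the light queries of the opposite sign, we obtain

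$$h_++\tfrac12g_+\ge k/r\ \text{ if }h_->0,\qquad h_-+\tfrac12g_-\ge K\ \text{ if }h_+>0. \tag{6}$$

If $h_-=0$, then $h_+>0$, and (5) and (6) give $t\ge k/r+2K$. If $h_+=0$, they give $t\ge2k/r+K$. Either bound implies (2). If both $h_+$ and $h_-$ are positive, we add the inequalities in (6) and apply (3):

$$t=\Big(h_++h_-+\frac{g(w)}2\Big)+\frac{g(w)}2\ \ge\ \Big(\frac kr+K\Big)+\Big(K-\frac{K-1}{w}\Big).$$

Since $w\ge u$ and $k/r=K+1/r$, this proves (2).

Finally, the right side of (2) is at least

$$K\Big(3-\frac3{2r+2}\Big)=\frac{3(k-1)(2r+1)}{2r(r+1)}\ \ge\ \frac{6(k-1)}{2r+1},$$

because $(2r+1)^2\ge4r(r+1)$. □

We next construct attacks that come close to this bound.

**THEOREM 2.**

(a) *If $r\ge3$, $k>(r-1)^2$, and $n\ge k\lceil k/(r-1)\rceil+1$, then $S(n,k,r,0)\le3\lceil k/(r-1)\rceil+1$.*

(b) *If $r\ge2$, $k>r^2$, $q=k\bmod r$, and $n\ge k(\lceil k/r\rceil+q)+1$, then $S(n,k,r,0)\le3\lceil k/r\rceil+2q+1$.*

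(c) *If $k\ge4$ is even and $n\ge1+k(k-1)/2$, then $S(n,k,2,0)\le\lceil5k/4\rceil$.*

(d) *If $k\ge3$ is odd and $n\ge(k+1)^2/2$, then $S(n,k,2,0)\le\lceil5k/4\rceil+2$.*

PROOF. (a), (b) Let $\rho=r-1$ in (a) and $\rho=r$ in (b), so that $\rho\ge2$ and $k>\rho^2$. Write $k=p\rho+q$ with $0\le q<\rho$, and put $s=\lceil k/\rho\rceil$. Then $q<\rho\le p\le s$ and $s\ge\rho+1$. Let $\delta=0$ in (a) and $\delta=q$ in (b).

Take an array with $s+\delta$ rows and $C=s+\delta+1$ columns. Give $k+\rho$ tokens to each of the first $p$ rows and $k$ tokens to every other row. Deal the tokens to the columns cyclically, one row after another, each row starting where the previous one stopped. The number of tokens is

$$(s+\delta)k+p\rho=Ck-q.$$

Thus $q$ *short* columns receive $k-1$ tokens, and the others receive $k$. We have $C\le p+q+2\le k$ and $k+\rho\le\rho C$, so each cell holds between 1 and $\rho$ tokens.

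Give each row weight $-(\rho+1)$. In (a), give each column weight 1. In (b), give the short columns weight $\rho+1$ and the others weight 1. In both cases there are $s+1$ *unit* columns, those of weight 1. Number them modulo $s+1$.

For $i=1,\dots,p$, take one token of row $i$ from each of the unit columns $i,i+1,\dots,i+\rho$. Fuse these tokens into one position, which belongs to row $i$ and to those $\rho+1$ columns. Every other token is a position by itself. Each row now has $k$ positions. The weights already cancel at the fused positions and at the positions in columns of weight $\rho+1$.

There remain the unfused tokens in unit columns. Their number is

$$(s+1)k-(q-\delta)-p(\rho+1)=sk-(p-\delta).$$

Regard each as an edge joining its row to its column. The degrees are at most $k\le\rho s$, and $0\le p-\delta\le s$. Lemma 2 divides these edges into $s$ classes, of which $p-\delta$ have size $k-1$ and the rest have size $k$. Each class meets each row and each column at most $\rho$ times. Give each class weight $\rho$. The weights at these positions now total $-(\rho+1)+1+\rho=0$.

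Add a new position $z$ to every column and class of size $k-1$. The rows, columns, and classes are now $3s+2\delta+1$ queries on $(s+\delta)k+1$ positions. In (a), $\beta(z)=q+p\rho=k$. In (b), $\beta(z)=q(\rho+1)+(p-q)\rho=k$. So (1) holds.

To check the overlaps, ignore $z$ at first. Distinct rows are disjoint, as are distinct classes. Two queries of different kinds share at most $\rho$ positions. Two columns can share only fused positions. Unit column $a$ contains the fused position of row $i$ only if $i\in\{a-\rho,\dots,a\}$ modulo $s+1$. Since $s+1\ge\rho+2$, these cyclic intervals of length $\rho+1$ are distinct for distinct $a$, so two of them share at most $\rho$ members.

All overlaps away from $z$ are therefore at most $\rho$. In (a), including $z$ raises them to at most $\rho+1=r$. In (b), the queries containing $z$ are otherwise pairwise disjoint, so all overlaps remain at most $\rho=r$.

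(c) Let $h=k/2$ and $\gamma=2\lceil k/4\rceil+1$, so that $h<\gamma\le k-1$. Put $\mu=(k-1-\gamma)/2$. We use queries $H_1,\dots,H_h$ of weight 2, queries $L_y$ ($y\in\mathbb Z_\gamma$) of weight $-1$, and queries $M_1,\dots,M_\mu$ of weight $-2$. The positions are:

- the target $z$, which lies in every $H_i$;
- for each $i$ and $y$, one position lying in $H_i$, $L_y$, and $L_{y+i}$;
- for each $i$ and $j$, two positions lying in $H_i$ and $M_j$.

Every query has size $k$, and $\beta$ vanishes except for $\beta(z)=k$. A position common to $L_y$ and $L_{y'}$ arises from $y'=y+i$ or from $y=y'+i$. Each equation has at most one solution $i$, since $h<\gamma$. All other overlaps are at most 2 directly from the list. There are $1+h(k-1)$ positions and $h+\gamma+\mu=\lceil5k/4\rceil$ queries.

(d) Let $h=(k+1)/2$ and $\gamma=2\lceil k/4\rceil$, so that $h\le\gamma\le k-1$. Put $\mu=(k+1-\gamma)/2$. Form the directed graph on $\mathbb Z_\gamma$ with arcs $y\to y+i$ for $1\le i\le h-1$. Let $L_y$, of weight $-1$, consist of the $k-1$ arcs at $y$ and one further position. Let $T$, of weight 1, consist of these $\gamma$ further positions.

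Among the disjoint arcs $0\to1,\ 2\to3,\dots$, take the first $(k-1-\gamma)/2$. This is possible because $k-1-\gamma\le\gamma$. Replace each chosen arc $y\to y+1$ by two positions, one in $T$ and $L_y$, the other in $T$ and $L_{y+1}$. Now $|L_y|=k$, $|T|=k-1$, and any two of these sets share at most two positions. Add $\mu$ disjoint queries $M_j$ of weight $-2$, each consisting of $k$ new positions.

The weights cancel on $T$. They total $-2$ on each remaining arc and on each position of an $M_j$. The number of these uncancelled positions is

$$\frac{\gamma(k-1)}2-\frac{k-1-\gamma}2+\mu k=hk-(h-1).$$

Make them the edges of a bipartite graph by separating each vertex $y$ into a tail copy and a head copy, and by representing each $M_j$ as a separate star. The copies have degree less than $h$, and each star has $k\le2h$ edges. Lemma 2 gives $h-1$ classes of size $k-1$ and one of size $k$, each meeting every $L_y$ and every $M_j$ at most twice.

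Give the classes weight 2. Add $z$ to $T$ and to the $h-1$ smaller classes; these sets were pairwise disjoint. The family is then allowed, and $\beta$ vanishes except for $\beta(z)=k$. There are $(k+1)^2/2$ positions and $\gamma+1+\mu+h=\lceil5k/4\rceil+2$ queries. □

**COROLLARY.**

(a) *For $2\le r\le\sqrt k$ and $n\ge k^2$,*
$$S(n,k,r,0)=\big(3+O(1/r)\big)\,\frac kr,$$
*with an absolute implied constant.*

(b) *For $k\ge3$ and $n\ge(k+1)^2/2$, $S(n,k,2,0)=5k/4+O(1)$. For even $k\ge4$ and $n\ge1+k(k-1)/2$, it equals $\lceil5k/4\rceil$.*

PROOF. For $r=2$, Theorem 1 gives $S\ge(5k-1)/4$, which rounds up to $\lceil5k/4\rceil$ when $k$ is even. With Theorem 2(c, d), this proves (b) and the case $r=2$ of (a). For $3\le r\le\sqrt k$, the bounds in Theorems 1 and 2(a) both differ from $3k/r$ by $O(k/r^2)$. □

In particular, the five queries of Table I are the fewest possible.

## 4. APPLICATIONS TO A PARTICULAR MODEL: ANY NUMBER OF KNOWN VALUES

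We now allow any l with 0 ≤ l ≤ k − 2. The bound of Reiss decreases from about 2k/r to about k/r as l grows. The next theorem shows that, when k/r is large, the true value stays near 2k/r for all l ≥ 1. Its lower bound exceeds that of Reiss when l + 1 > 4r, and uses the counting argument behind Johnson's bound for codes [6]. Its upper bound is the grid attack of [4], adjusted for divisibility.

**THEOREM 3.** *For every $n$,*
$$S(n,k,r,l)\ \ge\ \frac{2k}{r}-2\sqrt{\frac{l+1}{r}}.$$
*If $l\ge1$, $s=\lceil(k-1)/r\rceil$, and $n\ge(k-1)s+2$, then $S(n,k,r,l)\le2s$.*

PROOF. Consider an allowed compromising family with $t_+$ positive and $t_-$ negative queries. Let $U$ be the set of positions that lie in some positive query and in no negative one. Define $V$ in the same way with the signs reversed. These sets are disjoint and contain no ordinary position, so $|U|+|V|\le l+1$.

Put $a=k-rt_-$ and $b=k-rt_+$. Each positive query has at least $a$ positions in $U$, and each negative query has at least $b$ in $V$. Hence $a+b\le l+1$, which is the bound of Reiss. As $l+1<k$, it follows that $a<k-b=rt_+$.

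Suppose $a>0$. Choose exactly $a$ positions of $U$ from each positive query, and let $d_x$ be the number of times $x$ is chosen. By the Cauchy–Schwarz inequality,

$$(t_+a)^2\le|U|\sum_{x\in U}d_x^2\le|U|\,(t_+a+rt_+^2)\le2r|U|\,t_+^2.$$

Thus $a\le\sqrt{2r|U|}$, and this is trivially true if $a\le0$. By symmetry $b\le\sqrt{2r|V|}$. Therefore

$$2k-r(t_++t_-)=a+b\le2\sqrt{r(l+1)},$$

which is the lower bound.

For the upper bound, take two copies of $\mathbb Z_s$. For each $y$ and each $i=1,\dots,k-1$, join $y$ on the left to $y+i$ on the right. Every degree is $k-1$, and every edge multiplicity is at most $r$. Regard the edges as distinct positions other than 1 and $n$. Each left vertex gives a query of weight 1, consisting of its edges and the target $n$. Each right vertex gives a query of weight $-1$, consisting of its edges and the known position 1. This family is allowed and satisfies (1). □

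The last result concerns databases that are too small to be compromised by any number of allowed queries.

**THEOREM 4.** *If $n<l+1+k(k-l-1)/r$, then $S(n,k,r,l)=\infty$.*

PROOF. Put $m=l+1$ and take an allowed compromising family. Let $A$ and $B$ be the total absolute weights of the positive and the negative queries. Define

$$p_x=\frac1A\sum_{i:\ \alpha_i>0,\ x\in Q_i}\alpha_i,\qquad q_x=\frac1B\sum_{i:\ \alpha_i<0,\ x\in Q_i}|\alpha_i|.$$

These numbers lie in $[0,1]$, and $\sum_xp_x=\sum_xq_x=k$. The sum $\sum_xp_xq_x$ is a weighted average of overlaps between positive and negative queries, so it is at most $r$.

Let $a$, $b$, and $c$ be the sums of $p_x$, $q_x$, and $p_xq_x$ over the $m$ positions that are not ordinary. At ordinary positions $q_x=(A/B)p_x$. The Cauchy–Schwarz inequality over those $n-m$ positions gives

$$(k-a)(k-b)=\frac AB\Big(\sum_{x\text{ ordinary}}p_x\Big)^2\le(n-m)\sum_{x\text{ ordinary}}p_xq_x\le(n-m)(r-c).$$

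The left side is positive, because $a,b\le m<k$. Hence $c<r$.

We also have $c\le a$ and $c\le b$. Moreover $a+b-c\le m$, since $p_x+q_x-p_xq_x\le1$. It follows that

$$(k-a)(k-b)=(k-c)(k-a-b+c)+(a-c)(b-c)\ \ge\ (k-c)(k-m).$$

Combining the two displays and using $0\le c<r<k$, we obtain

$$n-m\ \ge\ (k-m)\,\frac{k-c}{r-c}\ \ge\ (k-m)\,\frac kr.\qquad□$$

The corresponding threshold in [4] is (k² − m²)/2r + (k + m)/2, where m = l + 1. Theorem 4 raises it by (k − m)(k − m − r)/2r whenever k − m > r.

The new threshold is exact in two families of cases. For r = 1 and l = 0, the attack in Theorem 2(a) of [4] uses exactly k² − k + 1 positions. For r = 2, l = 0, and even k ≥ 4, our Theorem 2(c) uses exactly 1 + k(k − 1)/2.

More generally, the smallest database that can be compromised has (1 + o(1))k²/r entries in each of the following ranges.

(1) l = 0, r ≤ √k, and k → ∞. The matching attack is that of [4] for r = 1, Theorem 2(b) for $2\le r\le k^{1/3}$, and Theorem 2(a) for larger r.

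(2) 1 ≤ l = o(k) and k/r → ∞. The matching attack is that of Theorem 3.

## 5. CONCLUSIONS

Overlap control is stronger against an uninformed user than the earlier bounds indicated. In a large database, with r large and at most √k, such a user needs about 3k/r queries. One known entry reduces the cost to about 2k/r, and further known entries, up to k − 2 in all, leave that leading term unchanged. In the ranges given in Section 4, the size below which a database is safe from every allowed family is about k²/r, twice what was known.

Two questions remain. First, for fixed r ≥ 3, Theorems 1 and 2(b) place the coefficient of k/r between 3 − 1/⌈(2r + 2)/3⌉ and 3, and we have not determined it exactly.

Second, Theorem 1 holds for r much larger than √k, but we have no matching attack there. The formula 3k/r must fail when r is close enough to k. To see this, take a minimal compromising family of t queries with l = 0, and scale the weights so that β(z) = 1. The incidence vectors are linearly independent, so the weights solve a nonsingular t × t system with zero–one coefficients and an integer right side. The weights sum to 1/k, so k divides the determinant, and t! ≥ k. Thus S(n, k, r, 0) is unbounded even when k/r is bounded. It would be interesting to know how it grows between these two ranges.
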